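\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathbb F}
\newcommand{\one}{\mathbf 1}

\title{The Price of Order Invariance in\\ Readout Model Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Readout model switching scores a representation by a prequential codelength that follows the best readout as the sample grows. This score depends on the order of the examples. Bayesian codelengths do not, but Bayesian model averaging is slow to abandon a model that did well early on. We ask whether this catch-up phenomenon is forced by order invariance, and show that it is not. For any $K$ learning algorithms and any known input distribution, there is a single prior whose Bayes code is within $\log(KN)+1$ nats of every algorithm, in expectation, on every window of $N$ examples and for every distribution of labels given inputs. Fixed Share has the same guarantee without the $+1$. We also prove a lower bound of $\log(KN)-2\log\log N-O(1)$ for all order-invariant codes. It holds even for $K=1$, where an order-dependent code loses nothing, so the price of order invariance is $(1+o(1))\log N$. At individual sample sizes, order invariance can force a constant excess risk, but a polylogarithmic delay makes the excess vanish. Without knowledge of the input distribution, or with bounded computation, the price becomes linear in $N$.
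\end{abstract}

\section{Introduction}

The best way to read labels out of a representation depends on the amount of data: a linear probe may win on a small sample and a deep network on a large one. \citet{li} therefore evaluate representations by a Minimum Description Length (MDL) score that switches between readout models while it encodes the labels. They find that a Bayesian mixture of the readouts does much worse, and attribute this to the catch-up phenomenon of \citet{erven}. The mixture keeps using the readout with the best total record long after another one has started to predict better.

The switching score has a defect, which Li et al.\ point out and leave open. A benchmark is an unordered collection of examples, but the score changes when the examples are shuffled. A Bayesian marginal likelihood has no such defect. The two requirements seem to conflict, since following the current best readout means giving special weight to recent examples, and an order-invariant code cannot tell which examples are recent.

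This paper asks how well an order-invariant code can follow the best readout. We measure this by the regret on windows of consecutive examples, since a code that is catching up has large regret on the window in which it does so. We obtain four results.
\begin{enumerate}\itemsep=0pt
\item For arbitrary readouts there is a Bayes code with window regret at most $\log(KN)+1$. Its prior is a fixed point, chosen so that switching away from the code does not pay (Theorem~\ref{thm:upper}).
\item No order-invariant code can improve on the leading term, even against one readout (Theorem~\ref{thm:lower}a).
\item An order-invariant code cannot always match a learning curve point by point (Theorem~\ref{thm:lower}b). After a short delay it can match the lower envelope of all $K$ curves (Theorem~\ref{thm:curve}).
\item The two resources that our codes use, the input distribution and unrestricted computation, are both needed (Propositions~\ref{prop:inputs} and~\ref{prop:comp}).
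\end{enumerate}

\section{Background}

\paragraph{Prequential Codes.}
Let $\X$ be a finite set of inputs, such as images or their encoded features, and let $\Y$ be a finite set of at least two labels. None of our upper bounds depends on $|\X|$. Logarithms are natural unless marked. A \emph{code} $q$ assigns a strictly positive distribution $q(\cdot\mid x_t,\D_{<t})$ on $\Y$ to every input $x_t$ and history $\D_{<t}=(x_u,y_u)_{u<t}$. We write
\[
L_q(s,t)=-\sum_{u=s}^t\log q(y_u\mid x_u,\D_{<u}),\qquad q(\D_{\le t})=e^{-L_q(1,t)} .
\]
The \emph{readouts} $q_1,\dots,q_K$ are arbitrary codes, and $L_k$ abbreviates $L_{q_k}$. A softmax network trained online with a fixed random seed is an example. So is the switching code of Li et al.

A code is \emph{order-invariant} if $q(\D)$ is unchanged by permuting the examples of $\D$. This is stronger than asking each prediction to be symmetric in the training set, as in \citet{fogel}. A \emph{source} $f$ is any conditional distribution of the label given the input. A prior $\Pi$ on sources defines the Bayes mixture
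\[
\nu_\Pi(\D_{\le t})=\int\prod_{u\le t}f(y_u\mid x_u)\,\Pi(df).
\]
When $\nu_\Pi$ is positive it is an order-invariant code, which we call a \emph{Bayes code}. Inputs are i.i.d.\ from a distribution $\mu$ of full support, and $\E_f$ denotes expectation when the labels are drawn independently from $f$.

\paragraph{Methods for Combining Codes.}
Li et al.\ combine readouts by Fixed Share \citep{herbster,koolen}. At step $t$, with probability $\alpha_t$, the active readout is redrawn uniformly. With $\alpha_t=1/t$, each readout has weight at least $1/(Ks)$ at step $s$, and keeping it until step $t$ costs at most $\log(t/s)$. Hence
\begin{equation}\label{eq:fs}
L_{\rm Switch}(s,t)\le L_k(s,t)+\log(Kt).
\end{equation}
Such bounds are known as adaptive regret bounds \citep{hazan,adamskiy}. The algorithms of that literature depend on the order of the data. To remove order dependence from prequential MDL, \citet{rissanen} proposed minimizing over permutations, and \citet{hansen} note that Bayesian predictors need no such repair.

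The closest earlier result that we know is due to \citet{ryabko}. For any class of processes on a finite alphabet and any predictor, he finds a Bayes mixture whose expected loss on the first $n$ outcomes exceeds the predictor's by at most $8\log n+O(\log\log n)$. This controls only windows that begin at the first example. It allows a code to gain a large lead early and to predict poorly for a long time afterwards. Our bound holds for all starting points, with a leading constant that we show to be optimal. The window problem also differs in kind, because $L_{\nu_\Pi}(s,t)$ is convex in $\Pi$ for $s=1$ but in general not for $s>1$.

\section{Following the Best Readout with Order-Invariant Codes}

The \emph{window regret} of a code $\nu$ is
\[
R_N(\nu)=\sup_f\ \max_{k}\ \max_{1\le s\le t\le N}\ \E_f\big[L_\nu(s,t)-L_k(s,t)\big].
\]
The supremum is over all sources, so no readout is assumed to be well specified.

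\paragraph{Regret Bound.}
Given a Bayes code $\nu$, consider the switching code that follows $\nu$ until a random time and then follows a random readout. If the labels are drawn from $\nu$ itself, this code cannot beat $\nu$ by much. That is a statement about the average source under the prior. We choose the prior so that it holds for every source. Since the competing code is built from $\nu$, this requires a fixed point.

\begin{theorem}\label{thm:upper}
Let $\mu$ and $q_1,\dots,q_K$ be given, and let $(\pi_s)_{s\ge1}$ be a probability distribution with $\pi_1>0$. There is a Bayes code $\nu$ such that, for every source $f$,
\[
\E_f\ \sup_{k}\ \sup_{1\le s\le t}\Big[L_\nu(s,t)-L_k(s,t)-\log\frac{K}{\pi_s}\Big]\le1 .
\]
In particular, taking $\pi$ uniform on $\{1,\dots,N\}$ gives $R_N(\nu)\le\log(KN)+1$.
\end{theorem}

Appendix~\ref{app:upper} gives the proof. It adapts the topological argument behind neutral measures \citep{levin,gacs} and defensive forecasting \citep{vovk} to priors on sources, and applies it to the change-point statistic of \citet{shiryaev}.

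The supremum is inside the expectation, so the window and the readout may be chosen in hindsight. The weights $\pi_s=1/(s(s+1))$ give one code for all horizons. The proof also applies when the inputs are a random shuffle of $N$ given distinct points. In that case it yields a code, defined on the datasets that can occur, which satisfies the bound for \emph{every labeling} of the benchmark, with the expectation taken over the shuffle alone.

Unlike \eqref{eq:fs}, the bound cannot hold for every order. Take two readouts that predict $0$ and $1$ respectively with probability $1-1/N$, and sort the examples by label. A bound valid for that order would give all $2^N$ labelings codelength $O(\log N)$.

\paragraph{Lower Bound.}
With one readout there is nothing to select, and the code $\nu=q_1$ has no regret. Any loss in this case is caused by order invariance alone. The next theorem shows that the full $\log N$ remains. For its second part, define the learning curve $r_q(n)=\E_f L_q(n+1,n+1)$, which is the risk after $n$ examples. It depends on $f$, and $r_k$ abbreviates $r_{q_k}$.

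\begin{theorem}\label{thm:lower}
There are absolute constants $C,c>0$ such that the following hold for binary labels and all sufficiently large $N$.
\begin{enumerate}\itemsep=0pt
\item[(a)] For every $1\le K\le N$ there are an input distribution and $K$ readouts for which every order-invariant code satisfies
\[
R_N(\nu)\ge\log(KN)-2\log\log N-C .
\]
\item[(b)] There are an input distribution and one readout for which every order-invariant code satisfies $r_\nu(n)\ge r_1(n)+c$ for some source and some $n\in[cN,N]$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. In each of many short windows, the readout bets that it has just seen enough examples to learn a parity function. It stops betting once a certain rare input receives label $1$, so it rarely bets when all labels are noise. An order-invariant code cannot copy this behavior. Deleting the few occurrences of that labeled input from a noise sample leaves data on which the readout would bet. A code that is short on noise must be short on these data too, and so it cannot afford to bet in every window.

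\paragraph{Learning Curves.}
The readout in Theorem~\ref{thm:lower}b wins by being a few examples ahead. We next show that a short delay removes the gap for every choice of readouts.

\begin{theorem}\label{thm:curve}
Suppose that some set of inputs has mass $\rho\in(0,1/2]$ under $\mu$. Let $v(1)\le v(2)\le\cdots$ be positive integers with $v(2n)\le2v(n)$. For any $K$ readouts there is a Bayes code $\nu$ such that, for every source and every $n\ge2v(n)$,
\[
r_\nu(n)\le\min_k\ \min_{u\le n-2v(n)}r_k(u)
+\frac{5\rho n\log|\Y|+2\log(2Kn)}{v(n)}
+\frac{1+2\log(n+2)}{\sqrt{\rho n}} .
\]
\end{theorem}

See Appendix~\ref{app:curve} for the proof. If no input has mass above $\rho$, there is a set with mass between $\rho$ and $2\rho$. So $\rho$ can be chosen almost freely when $\mu$ is spread out, as it is in Theorem~\ref{thm:lower}. Two choices are of interest.

First, take $v(n)=\lceil\varepsilon n/4\rceil$ and $\rho\le\varepsilon^2/(40\log|\Y|)$, with $0<\varepsilon<1$. Then
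\[
r_\nu(n)\le\min_k\ \min_{u\le(1-\varepsilon)n}r_k(u)+\varepsilon\qquad\text{for all }n\ge n_0(\varepsilon,\rho,K).
\]
The threshold does not depend on the source, the readouts or $|\X|$. Thus one posterior follows the lower envelope of the learning curves at all large sample sizes.

Second, fix $\Y$ and $c>0$, let $K\le N$, and take $v\equiv\lceil\log^5N\rceil$ and $\rho\asymp(\log^4N)/N$. The excess risk is then $O(1/\log N)$ throughout $[cN,N]$. This is the range in which Theorem~\ref{thm:lower}b forces a constant excess without delay.

\section{Examples}

Our codes depend on $\mu$, and their proofs give no efficient algorithm. Fixed Share has neither drawback. Two examples, proved in Appendix~\ref{app:examples}, show that order-invariant codes cannot avoid them.

\paragraph{Unknown Inputs.}
Let $\X=\F^2$, where $\F$ is the field with $Q=2^N$ elements. For an affine line $\ell$, let $f_\ell$ label each point by whether it lies on $\ell$. Let $\mu_\ell$ put half its mass uniformly on $\ell$ and half uniformly off $\ell$. Readout $q_1$ is the fair coin. Readout $q_2$ is the Bayes code of the uniform prior on the set consisting of all $f_\ell$ and the fair coin. Both readouts are order-invariant.

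\begin{proposition}\label{prop:inputs}
Under every pair $(\mu_\ell,f_\ell)$, Fixed Share over $q_1,q_2$ with $\alpha_t=1/t$ satisfies $\E L_{\rm Switch}(1,N)\le\frac12\log N+9$. Every order-invariant code satisfies $\E L_\nu(1,N)\ge(N-1)\log2$ under some such pair.
\end{proposition}

The class of lines is borrowed from \citet{feldman}, who used it to separate online learning from pure private learning. The lower bound is a fractional clique bound in the sense of \citet{alon}.

\paragraph{Bounded Computation.}
Assume that $F_\kappa:\{0,1\}^n\to\{0,1\}$, $\kappa\in\{0,1\}^n$, is a pseudorandom function family \citep{ggm}. This means that no polynomial-time oracle algorithm distinguishes $F_\kappa$, for uniform $\kappa$, from a random function with non-negligible advantage. Let $\mu$ put half its mass uniformly on the indices $\{1,\dots,n\}$ and half uniformly on the strings $\{0,1\}^n$. The source $f_\kappa$ labels index $i$ by $\kappa_i$ and string $x$ by $F_\kappa(x)$. Let $N\ge2$ be polynomial in $n$.

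\begin{proposition}\label{prop:comp}
There is a polynomial-time readout with $\E L_1(1,N)=O(n\log n)$ under every $f_\kappa$. For large $n$, every order-invariant code whose predictions are rational numbers computed in polynomial time has $\E L_\nu(1,N)\ge\frac N2\log2-2$ under some $f_\kappa$.
\end{proposition}

Using pseudorandomness to separate random order from adversarial order is an idea of \citet{blum}.

\section{Conclusions \& Future Work}

With a known input distribution, order invariance costs $(1+o(1))\log N$ nats on the worst window, and a suitable prior has essentially the window guarantee of Fixed Share. Long catch-up periods therefore come from the choice of prior and are not inherent in Bayesian updating. Switching keeps two real advantages: it adapts to unknown inputs, and it is efficient.

Our guarantees are one-sided. The order-invariant code may be much shorter than the switching code, so it need not rank encoders in the same way. We have not determined the second-order term between Theorems~\ref{thm:upper} and~\ref{thm:lower}, or the shortest delay that gives vanishing excess risk. It also remains open whether the prior can be approximated efficiently for specific readouts such as linear probes.

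\begin{thebibliography}{99}\itemsep=0pt
\bibitem[Adamskiy et al.(2016)]{adamskiy} D.~Adamskiy, W.~M. Koolen, A.~Chernov and V.~Vovk. A closer look at adaptive regret. \emph{JMLR}, 17, 2016.
\bibitem[Alon et al.(2023)]{alon} N.~Alon, S.~Moran, H.~Schefler and A.~Yehudayoff. A unified characterization of private learnability via graph theory. arXiv:2304.03996, 2023.
\bibitem[Barron(1987)]{barron} A.~R. Barron. Are Bayes rules consistent in information? In \emph{Open Problems in Communication and Computation}. Springer, 1987.
\bibitem[Blum(1994)]{blum} A.~Blum. Separating distribution-free and mistake-bound learning models over the Boolean domain. \emph{SIAM J. Comput.}, 23, 1994.
\bibitem[van Erven et al.(2012)]{erven} T.~van Erven, P.~Gr\"unwald and S.~de Rooij. Catching up faster by switching sooner. \emph{J. R. Stat. Soc. B}, 74, 2012.
\bibitem[Feldman and Xiao(2015)]{feldman} V.~Feldman and D.~Xiao. Sample complexity bounds on differentially private learning via communication complexity. \emph{SIAM J. Comput.}, 44, 2015.
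\bibitem[Fogel and Feder(2018)]{fogel} Y.~Fogel and M.~Feder. Universal supervised learning for individual data. arXiv:1812.09520, 2018.
\bibitem[G\'acs(2005)]{gacs} P.~G\'acs. Uniform test of algorithmic randomness over a general space. \emph{Theoret. Comput. Sci.}, 341, 2005.
\bibitem[Goldreich et al.(1986)]{ggm} O.~Goldreich, S.~Goldwasser and S.~Micali. How to construct random functions. \emph{J. ACM}, 33, 1986.
\bibitem[Hansen and Yu(2001)]{hansen} M.~H. Hansen and B.~Yu. Model selection and the principle of minimum description length. \emph{JASA}, 96, 2001.
\bibitem[Hazan and Seshadhri(2009)]{hazan} E.~Hazan and C.~Seshadhri. Efficient learning algorithms for changing environments. \emph{ICML}, 2009.
\bibitem[Herbster and Warmuth(1998)]{herbster} M.~Herbster and M.~K. Warmuth. Tracking the best expert. \emph{Machine Learning}, 32, 1998.
\bibitem[Hopkins et al.(2022)]{hopkins} M.~Hopkins, D.~M. Kane, S.~Lovett and G.~Mahajan. Realizable learning is all you need. \emph{COLT}, 2022.
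\bibitem[Knaster et al.(1929)]{kkm} B.~Knaster, C.~Kuratowski and S.~Mazurkiewicz. Ein Beweis des Fixpunktsatzes f\"ur $n$-dimensionale Simplexe. \emph{Fund. Math.}, 14, 1929.
\bibitem[Koolen and de Rooij(2013)]{koolen} W.~M. Koolen and S.~de Rooij. Universal codes from switching strategies. arXiv:1311.6536, 2013.
\bibitem[Levin(1976)]{levin} L.~A. Levin. Uniform tests of randomness. \emph{Soviet Math. Dokl.}, 17, 1976.
\bibitem[Li et al.(2023)]{li} Y.~Li, J.~Bornschein and M.~Hutter. Evaluating representations with readout model switching. \emph{ICLR}, 2023. arXiv:2302.09579.
\bibitem[Rissanen(1986)]{rissanen} J.~Rissanen. Stochastic complexity and modeling. \emph{Ann. Statist.}, 14, 1986.
\bibitem[Ryabko(2018)]{ryabko} D.~Ryabko. Finite-time optimality of Bayesian predictors. arXiv:1812.08292, 2018.
\bibitem[Shiryaev(1963)]{shiryaev} A.~N. Shiryaev. On optimum methods in quickest detection problems. \emph{Theory Probab. Appl.}, 8, 1963.
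\bibitem[Ville(1939)]{ville} J.~Ville. \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.
\bibitem[Vovk et al.(2005)]{vovk} V.~Vovk, A.~Takemura and G.~Shafer. Defensive forecasting. \emph{AISTATS}, 2005.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of the Window Regret Bound}\label{app:upper}

We use two classical results. Ville's inequality \citep{ville} states that a nonnegative supermartingale with $M_0=1$ satisfies $\Prob(\sup_tM_t>e^u)\le e^{-u}$. The KKM lemma \citep{kkm} concerns closed subsets $C_1,\dots,C_n$ of the simplex of distributions on $\{1,\dots,n\}$. If every distribution lies in some $C_i$ with $i$ in its support, then the sets have a common point.

The sources form a compact subset of a Euclidean space, so the priors form a compact metrizable space under weak convergence.

\begin{lemma}\label{lem:kkm}
Let $G(\Pi,f)\in[0,\infty]$ be lower semicontinuous in the prior $\Pi$ for each source $f$. Suppose that $\sum_{f\in\operatorname{supp}\Pi}\Pi(f)G(\Pi,f)\le1$ for every finitely supported $\Pi$. Then there is a prior $\Pi$ with $G(\Pi,f)\le1$ for all $f$.
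\end{lemma}
\begin{proof}
The sets $C_f=\{\Pi:G(\Pi,f)\le1\}$ are closed. Each finitely supported prior lies in $C_f$ for some $f$ in its support. The KKM lemma, applied to the priors on $\{f_1,\dots,f_n\}$, shows that $C_{f_1}\cap\dots\cap C_{f_n}$ is nonempty. By compactness, $\bigcap_fC_f$ is nonempty.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For a prior $\Pi$ and a data sequence, set $M_0(\Pi)=1$ and, for $t\ge1$,
\[
M_t(\Pi)=\sum_{s>t}\pi_s+\frac{1}{\nu_\Pi(\D_{\le t})}\sum_{s\le t}\sum_{k=1}^K\frac{\pi_s}{K}\,\nu_\Pi(\D_{<s})\,e^{-L_k(s,t)},
\]
with value $\infty$ if $\nu_\Pi(\D_{\le t})=0$. Each $\nu_\Pi(\D)$ is continuous in $\Pi$. The double sum is at least $\pi_1e^{-L_1(1,t)}/K$, which is positive and independent of $\Pi$. Hence $M_t$ is a continuous function of $\Pi$ with values in $(0,\infty]$. Define
\[
G(\Pi,f)=\E_f\sup_{t\ge0}\log M_t(\Pi).
\]
The integrand is nonnegative and lower semicontinuous in $\Pi$. By Fatou's lemma, so is $G$.

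Let $\Pi$ be finitely supported, and draw $f$ from $\Pi$ independently of the inputs. Given all inputs and the earlier labels, $y_t$ has distribution $\nu_\Pi(\cdot\mid x_t,\D_{<t})$. Almost surely,
\[
M_t(\Pi)=\sum_{s\ge1}\sum_k\frac{\pi_s}K\prod_{u=s}^t\frac{q_k(y_u\mid x_u,\D_{<u})}{\nu_\Pi(y_u\mid x_u,\D_{<u})},
\]
where empty products equal $1$. Each factor has conditional mean at most $1$, so $M_t(\Pi)$ is a nonnegative supermartingale. Ville's inequality gives
\[
\sum_f\Pi(f)G(\Pi,f)\le\int_0^\infty e^{-u}\,du=1 .
\]

Lemma~\ref{lem:kkm} now provides a prior $\Pi$ with $G(\Pi,f)\le1$ for all $f$. Put $\nu=\nu_\Pi$. Taking for $f$ the source with uniform labels shows that $\nu$ is positive on every dataset whose inputs can occur, so $\nu$ is a code. Keeping a single term of $M_t$ gives
\[
L_\nu(s,t)-L_k(s,t)-\log(K/\pi_s)\le\log M_t(\Pi).
\]
Taking the supremum and then $\E_f$ proves the theorem.
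\end{proof}

\subsection{Proof of the Lower Bound}\label{app:lower}

Both parts come from one construction. Fix integers $\lambda\ge4$, $1\le K\le2^\lambda$ and $N\ge1000\lambda$, and put
\[
\rho=\frac{48\lambda}N,\qquad a=18\lambda,\qquad m=\Big\lfloor\frac{N}{200\lambda}\Big\rfloor,\qquad J=\Big\lfloor\frac{N}{198\lambda}\Big\rfloor\ge\frac N{400\lambda}.
\]
Let $s_j=\lceil N/8\rceil+22\lambda(j-1)$. For $1\le j\le J$ define the window $I_j=\{s_j+1,\dots,s_{j+1}\}$ and the dimension $d_j=s_j+\lambda$. All windows lie in $(N/8,N/4]$.

The input space is $\X=\{w\}\cup\F_2^{N+K}$. An input equals $w$ with probability $\rho$ and is otherwise a uniform vector. We use three kinds of source.
\begin{itemize}\itemsep=0pt
\item Under $f_*$, all labels are fair coins.
\item Under $f_0$, the label of $w$ is $0$ and the labels of vectors are fair coins.
\item Under $f_{j,k,\theta}$, where $\theta\in\F_2^{d_j}$, the label of $w$ is $0$ and the label of a vector $x$ is $x[N+k]+\sum_{i\le d_j}\theta_i\,x[i]$.
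\end{itemize}
Write $\E_*$ and $\E_0$ for the first two expectations. Let $b_{jk}$ be the Bayes mixture of the $f_{j,k,\theta}$ with $\theta$ uniform.

Readout $q_k$ uses the fair coin outside the windows. It also does so in $I_j$ if $b_{jk}(\D_{\le s_j})=0$. Otherwise it encodes the label sequence in $I_j$ by the equal mixture of the fair coin and $b_{jk}(\cdot\mid\D_{\le s_j})$. This defines a strictly positive prequential code.

\begin{lemma}\label{lem:lower}
Let $\nu$ be order-invariant, and suppose that $\E_*[L_\nu(m+1,N)-L_1(m+1,N)]\le R$, where $R\ge0$. Then for some $j,k,\theta$,
\[
\E_{f_{j,k,\theta}}\big[L_\nu(I_j)-L_k(I_j)\big]\ge(1-3\cdot2^{-\lambda})\log\frac1\eta-2,
\qquad \eta=\frac{4R+136\lambda}{JK}+6\cdot2^{-3\lambda}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a budget.} Consider a dataset made of $i$ copies of $(w,0)$, $i'$ copies of $(w,1)$, and $n$ independent uniform vectors with independent fair labels. Let $\Psi(i,i',n)$ be its expected codelength under $\nu$, minus $n\log2$. By order invariance this is well defined, and any additional example can be placed last. An additional example has nonnegative cost, and a fair label costs at least $\log2$ on average. So $\Psi$ is nondecreasing in each argument. Put
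\[
\Delta=\Psi(a,0,\lfloor N/4\rfloor)-\Psi(0,0,m)\ge0 .
\]

Let $T_t$ be the triple of counts after $t$ examples. Then
\[
\E_*L_\nu(m+1,N)=\E_*[\Psi(T_N)-\Psi(T_m)]+(1-\rho)(N-m)\log2 .
\]
The difference $\Psi(T_N)-\Psi(T_m)$ is nonnegative. It is at least $\Delta$ unless one of the following occurs.
\begin{itemize}\itemsep=0pt
\item The input $w$ appears in the first $m$ steps. This has probability at most $\rho m\le0.24$.
\item Fewer than $a$ copies of $(w,0)$ appear in $N$ steps. The count has mean $24\lambda$ and variance at most $24\lambda$, so by Chebyshev's inequality this has probability at most $2/(3\lambda)\le1/6$.
\item More than $3N/4$ inputs equal $w$. By Markov's inequality this has probability at most $4\rho/3\le0.064$.
\end{itemize}
These probabilities sum to less than $1/2$. Therefore
\[
\E_*L_\nu(m+1,N)\ge\Delta/2+(N-m)\log2-34\lambda .
\]

On each window, $q_1$ costs at most $\log2$ more than the coin. It equals the coin on all windows if $(w,1)$ appears by time $s_1$. Under $f_*$ this fails with probability at most $(1-\rho/2)^{N/8}\le2^{-3\lambda}$. So $\E_*L_1(m+1,N)\le(N-m)\log2+J2^{-3\lambda}$, and the hypothesis gives
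\begin{equation}\label{eq:budget}
\Delta\le2R+68\lambda+2J2^{-3\lambda}.
\end{equation}

\emph{Step 2: all windows share this budget.} Let $H_j$ consist of $\D_{\le s_j}$ together with the inputs in $I_j$. Let $\kappa_j\ge0$ be the Kullback--Leibler divergence $\mathrm{KL}(f_0\,\|\,\nu)$ between the two distributions of the labels in $I_j$, given $H_j$. Let $W_t$ count the occurrences of $w$ up to time $t$.

Under $f_0$ we have $T_t=(W_t,0,t-W_t)$. Given the positions of $w$, the mean of $\kappa_j$ is $\Psi(T_{s_{j+1}})-\Psi(T_{s_j})$. The indices $j$ with $W_{s_{j+1}}\le a$ form an initial segment, over which these differences telescope. Since $s_1-a\ge m$ and $s_{J+1}\le\lfloor N/4\rfloor$, monotonicity of $\Psi$ yields
\begin{equation}\label{eq:telescope}
\sum_{j=1}^J\E_0\big[\one\{W_{s_{j+1}}\le a\}\,\kappa_j\big]\le\Delta .
\end{equation}

\emph{Step 3: some bet is small.} Arrange the $n_j$ vectors seen up to time $s_{j+1}$ as the rows of a matrix. Let $G_j$ be the event, determined by the inputs, that
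\begin{enumerate}\itemsep=0pt
\item[(i)] $W_{s_{j+1}}\le a$, which implies $n_j\ge d_j+3\lambda$;
\item[(ii)] the vectors seen up to time $s_j$, truncated to their first $d_j$ coordinates, are linearly independent;
\item[(iii)] columns $N+1,\dots,N+K$ are distinct modulo the span of the first $d_j$ columns.
\end{enumerate}
The mean of $W_{s_{j+1}}$ is at most $12\lambda$, so (i) fails with probability at most $e^{6\lambda}(3/2)^{-18\lambda}\le2^{-\lambda}$. Condition (ii) fails with probability at most $2^{s_j-d_j}=2^{-\lambda}$. Given (i), condition (iii) fails with probability at most $K^22^{-3\lambda}\le2^{-\lambda}$. Thus $\Prob(G_j)\ge1-3\cdot2^{-\lambda}$.

Let $A_{jk}$ be the set of label sequences in $I_j$ which, together with the past, agree with some $f_{j,k,\theta}$. Put $u_{jk}=\nu(A_{jk}\mid H_j)$. On $G_j$, the sets $A_{j1},\dots,A_{jK}$ are disjoint by (iii). If $n'$ vectors were seen before the window, then by (ii) exactly $2^{d_j-n'}$ values of $\theta$ fit a past generated by $f_0$. Hence the conditional probability of $A_{jk}$ under $f_0$ is at most
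\[
2^{d_j-n'}\,2^{-(n_j-n')}\le2^{-3\lambda}.
\]

For distributions $P,P'$ and an event $A$, the Hellinger bound gives
\[
\mathrm{KL}(P\|P')\ge\big(\sqrt{P(A)}-\sqrt{P'(A)}\big)^2\ge P'(A)/2-P(A).
\]
With $A=\bigcup_kA_{jk}$, this shows that $\sum_ku_{jk}\le2\kappa_j+2K2^{-3\lambda}$ on $G_j$. By \eqref{eq:budget} and \eqref{eq:telescope},
\[
\sum_{j,k}\E_0[\one_{G_j}u_{jk}]\le2\Delta+2JK2^{-3\lambda}\le JK\eta .
\]
Fix $j$ and $k$ with $\E_0[\one_{G_j}u_{jk}]\le\eta$.

\emph{Step 4: the source on which that bet wins.} Let $\E_{jk}$ denote expectation under $f_{j,k,\theta}$ with $\theta$ uniform. On $I_j$, readout $q_k$ then costs at most $\log2$ more than $b_{jk}$. Given $H_j$, the labels in $I_j$ have distribution $b_{jk}(\cdot\mid H_j)$, which is supported on $A_{jk}$. Its divergence from $\nu(\cdot\mid H_j)$ is therefore at least $\log(1/u_{jk})\ge0$. Consequently
\[
\E_{jk}[L_\nu(I_j)-L_k(I_j)]\ge\E_{jk}\big[\one_{G_j}\log(1/u_{jk})\big]-\log2 .
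\]
By (ii), on $G_j$ the past labels of vectors are independent fair coins under $\E_{jk}$, just as under $\E_0$. So we may replace $\E_{jk}$ by $\E_0$ on the right. Jensen's inequality gives
\[
\E_0\big[\one_{G_j}\log(1/u_{jk})\big]\ge\Prob(G_j)\log\frac{\Prob(G_j)}{\eta}\ge\Prob(G_j)\log\frac1\eta-\frac1e .
\]
For $\eta\le1$ this proves the claim on average over $\theta$, and hence for some $\theta$. For $\eta>1$ the claim already follows from $\log(1/u_{jk})\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Take $\lambda=\lceil\log_2N\rceil$. If $R_N(\nu)>\log(KN)$ there is nothing to prove. Otherwise Lemma~\ref{lem:lower} applies with $R=\log(KN)\le2\log N$. Then $\eta=O(\log^2N/(KN))$ and $2^{-\lambda}\le1/N$, which gives the bound.

(b) Take $\lambda=4$, $K=1$ and $c=10^{-6}$. Suppose that $r_\nu(n)<r_1(n)+c$ for all sources and all $n\in[cN,N]$. Since $m\ge cN$, Lemma~\ref{lem:lower} applies with $R=cN$. For large $N$,
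\[
\eta\le6400c+6\cdot2^{-12}+o(1)\le0.01 .
\]
So on some window $I_j$ the expected regret is at least $\frac{13}{16}\log100-2>1$. This window has $88$ steps, and our assumption bounds its expected regret by $88c<1$, a contradiction.
\end{proof}

\subsection{Proof of the Learning Curve Bound}\label{app:curve}

Let $\mu(B)=\rho$ and $A=\X\setminus B$. Our code will ignore the examples in $B$. The number of examples that it has used is then random, which turns its risk at one step into an average over windows. We first have to make up for the ignored labels. We do so by trying all their values, as in \citet{hopkins}, and aggregating the results with the progressive mixture rule \citep{barron}. Write $r^A$ for learning curves under the input distribution $\mu(\cdot\mid A)$.

\begin{lemma}\label{lem:repair}
There is a code $\tilde q$ on the input space $A$ such that, for every source, $r^A_{\tilde q}(n)\le2\log|\Y|$ for all $n\ge0$, and
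\[
(1-\rho)\,r^A_{\tilde q}(n)\le r_k(u)+\frac{\log(2Kn)+\rho n\log|\Y|}{v(n)}
\]
for all $k$, all $n\ge1$ and all $0\le u\le n-v(n)$.
\end{lemma}
\begin{proof}
We describe the prediction after $n$ examples. If $n=0$ or $n<v(n)$, it is uniform. Otherwise put $v=v(n)$. Mark each position $i\le n-v$ independently with probability $\rho$, and draw a new input $x_i'\sim\mu(\cdot\mid B)$ for each marked position. Let $C_u$ be the number of marks among the first $u$ positions.

For each $k$, each $0\le u\le n-v$ and each $g\in\Y^{C_u}$, define a fixed predictor as follows. Take the first $u$ examples, replace the marked ones by the inputs $x_i'$ with labels $g$, and give this history to $q_k$. This predictor receives weight $|\Y|^{-C_u}/(2K(n-v+1))$. The remaining weight $1/2$ goes to the uniform predictor.

Run the Bayes mixture of these fixed predictors on examples $n-v+1,\dots,n$. Let $p_i$ be the predictor that it uses for example $n-v+i$. The prediction of $\tilde q$ is $\frac1v\sum_{i=1}^vp_i$, averaged over the marks and the new inputs.

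The predictor $p_i$ is independent of examples $n-v+i$ and $n+1$, so it has the same expected loss on both. By Jensen's inequality, $v\,r^A_{\tilde q}(n)$ is at most the expected total loss of the mixture on the last $v$ examples. On every sample, that total is at most the loss of any one fixed predictor plus the negative logarithm of its weight.

Comparing with the uniform predictor gives $r^A_{\tilde q}(n)\le\log|\Y|+(\log2)/v\le2\log|\Y|$. Next compare with $(k,u,g)$, where the labels $g$ are drawn from the source at the inputs $x_i'$. The history of this predictor is then an i.i.d.\ sample of size $u$ from $(\mu,f)$, independent of the last $v$ examples. Losses are nonnegative, so its risk under $\mu(\cdot\mid A)$ is at most $r_k(u)/(1-\rho)$. The expected negative logarithm of its weight is at most $\log(2Kn)+\rho n\log|\Y|$. This gives the second bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curve}]
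Apply Theorem~\ref{thm:upper} on $A$ to the single readout $\tilde q$, with $\pi_s=1/(s(s+1))$. Call the resulting Bayes code $\nu_A$, and let $\delta(i)=r^A_{\nu_A}(i)-r^A_{\tilde q}(i)$. For every source and every interval $I\subseteq\{0,\dots,n\}$,
\begin{equation}\label{eq:interval}
\sum_{i\in I}\delta(i)\le1+2\log(n+2).
\end{equation}
Extend each source in the prior of $\nu_A$ by uniform labels on $B$, and let $\nu$ be the resulting Bayes code. With $Z\sim\mathrm{Bin}(n,\rho)$ counting the training examples in $B$,
\begin{equation}\label{eq:split}
r_\nu(n)=\rho\log|\Y|+(1-\rho)\,\E\,r^A_{\tilde q}(n-Z)+(1-\rho)\,\E\,\delta(n-Z).
\end{equation}

The mass function $\beta$ of $Z$ is unimodal, so its superlevel sets are intervals. By \eqref{eq:interval},
\[
\E\,\delta(n-Z)=\int_0^{\max\beta}\sum_{z:\,\beta(z)>h}\delta(n-z)\,dh\le\big(1+2\log(n+2)\big)\max\beta .
\]
Fourier inversion and $\rho\le1/2$ give
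\[
\max\beta\le\frac1{2\pi}\int_{-\pi}^{\pi}|1-\rho+\rho e^{i\omega}|^n\,d\omega
\le\frac1{2\pi}\int_{\mathbb R}e^{-2n\rho(1-\rho)\omega^2/\pi^2}d\omega\le\frac1{\sqrt{\rho n}} .
\]

Now put $v=v(n)$ and fix $k$ and $u\le n-2v$. If $Z\le v$, then $n'=n-Z\ge n/2$. It follows that $v(n')\ge v/2$ and $u\le n'-v(n')$, so the second bound of Lemma~\ref{lem:repair} applies at $n'$. The event $Z>v$ has probability at most $\rho n/v$, and on it we use the first bound. Thus
\[
(1-\rho)\,\E\,r^A_{\tilde q}(n-Z)\le r_k(u)+\frac{2\log(2Kn)+4\rho n\log|\Y|}{v}.
\]
Substituting into \eqref{eq:split} and using $\rho\le\rho n/v$ completes the proof.
\end{proof}

\subsection{Proofs for the Examples}\label{app:examples}

\begin{proof}[Proof of Proposition~\ref{prop:inputs}]
Let $\tau$ be the first time at which two distinct points of $\ell$ have appeared. Then $\E\tau=2+2Q/(Q-1)\le6$. Consider the path that uses $q_1$ up to time $\tau$ and $q_2$ afterwards. At time $\tau$, the posterior of $q_2$ is supported on $f_\ell$ and the coin, and gives $f_\ell$ weight at least $1/2$. So the labels cost at most $(\tau+1)\log2$ along this path. The negative log prior probability of the path is at most
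\[
\log2+\log\big(2(\tau+1)\big)-\sum_{t=2}^N\log\Big(1-\frac1{2t}\Big)\le\log2+\log\big(2(\tau+1)\big)+\tfrac12\log N,
\]
because $(1-\frac1{2t})^2\ge\frac{t-1}t$. Hence
\[
\E L_{\rm Switch}(1,N)\le\tfrac12\log N+8\log2+\log14\le\tfrac12\log N+9 .
\]

Now let $\nu$ be order-invariant. Applied to a list of all points of $\X$, it defines a distribution $\bar\nu$ on labelings $h:\X\to\{0,1\}$. Given a dataset $\D$ labeled by $f_\ell$, move the repeated examples to the end and drop them. Then append the unseen points and sum over their labels. This shows that
\[
\nu(\D)\le\bar\nu\{h:h\text{ agrees with }\D\}.
\]

Fix $h$. Let $Z_\ell\in[-1,1]$ be its mean on $\ell$ minus its mean off $\ell$. Then $h$ agrees with $N$ random examples with probability $2^{-N}(1+Z_\ell)^N$. Let $g$ be $h$ minus its mean on $\X$, and let $\sigma^2\le1/4$ be the mean of $g^2$. If $\bar g_\ell$ is the mean of $g$ on $\ell$, then $Z_\ell=\frac Q{Q-1}\bar g_\ell$.

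Take $\ell$ uniformly at random, so that $\E Z_\ell=0$. Two independent uniform points of $\ell$ coincide with probability $1/Q$, and otherwise form a uniform pair of distinct points of $\X$. Hence
\[
\E\bar g_\ell^{\,2}=\frac{\sigma^2}Q-\Big(1-\frac1Q\Big)\frac{\sigma^2}{Q^2-1}=\frac{\sigma^2}{Q+1},
\qquad\text{so}\qquad \E Z_\ell^2\le\frac1Q=2^{-N}.
\]
Since $(1+z)^N\le1+Nz+2^Nz^2$ for $|z|\le1$, we get $\E(1+Z_\ell)^N\le2$. Averaging over $h\sim\bar\nu$ gives $\E\,\nu(\D)\le2^{1-N}$. By Jensen's inequality, $\E L_\nu(1,N)\ge(N-1)\log2$ on average over $\ell$, and so for some $\ell$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:comp}]
The readout uses the coin until it has seen all $n$ indices, which takes $O(n\log n)$ steps on average. It then knows $\kappa$ and gives the correct label probability $1-1/N$, at a further total cost of at most $2$.

Let $\nu$ be order-invariant and computable in polynomial time. Let $\D'$ consist of the $V$ examples whose inputs are strings. Moving them to the front gives
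\[
L_\nu(1,N)\ge-\log\nu(\D')\ge V\log2-S,\qquad S=\max\big\{0,\ \log\big(2^V\nu(\D')\big)\big\}\in[0,N].
\]
If the labels in $\D'$ were independent fair coins, then $\E[2^V\nu(\D')]=1$, and so $\E S\le1$. Using a random function instead changes the distribution of $\D'$ by at most $N^22^{-n}$ in total variation. Replacing that function by $F_\kappa$, with $\kappa$ uniform, changes $\E S$ negligibly. Indeed, a polynomial-time distinguisher can sample $\D'$ from its oracle and accept with probability $S/N$, up to an error of $2^{-n}$. Thus $\E S\le2$ for large $n$. Since $\E V=N/2$, the claim holds on average over $\kappa$, and so for some $\kappa$.
\end{proof}

\end{document}
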